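# Limit Stackelberg values in stochastic games: generic existence, cyclic policies and a feedback counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract—We study a leader who commits to an entire policy in a finite two-player stochastic game, as the players become patient. Suppose that she may use history-dependent policies and that both players weigh time in the same way. We prove that, for every transition law, almost every follower reward and every leader reward, the strong and weak Stackelberg values converge to one limit, which is the same for discounted and finite-horizon payoffs. No ergodicity assumption or correlation device is needed. For feedback (Markov) commitments the statement is false. We give a ten-state game whose discounted values oscillate, even after small changes of the rewards and of the positive transition probabilities. Uniform ergodicity restores convergence for almost every follower reward. In that case cyclic policies are asymptotically optimal among feedback policies, from all initial states and for all pairs of discount factors close to one.**

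## I. Introduction

This paper asks what a patient leader can obtain by commitment in a stochastic game (SG). A game is a tuple

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B)$$

with finite sets of states and actions. In state $s$, the leader (she) and the follower (he) simultaneously choose $a\in\mathcal A_s$ and $b\in\mathcal B_s$. They receive $r_A^{ab}(s)$ and $r_B^{ab}(s)$, and the next state has law $Q^{ab}(\cdot|s)$. States and past actions are observed.

A *policy* assigns a mixed action to each history. It is a *feedback* policy if it depends only on the state and the time. A feedback policy is *cyclic* if it is periodic in time, and *stationary* if it has period one.

An *evaluation* is a nonincreasing sequence $\theta=(\theta_t)_{t\ge0}$ of nonnegative weights with sum one. Its mesh is $|\theta|=\theta_0$ and its tails are $\Theta_t=\sum_{k\ge t}\theta_k$. The main examples are discounting, $\theta_t=(1-\beta)\beta^t$, and averaging over $\tau$ periods. Given an initial state, policies $\pi$ of the leader and $\gamma$ of the follower, and a reward function $r$, put

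$$J_\theta(\pi,\gamma;r)=\mathbb E\sum_t\theta_t\,r^{a_tb_t}(s_t),\qquad H_\theta(\pi;r)=\max_\gamma J_\theta(\pi,\gamma;r).$$

The maximum is attained by a pure policy. We call $\gamma$ a *$\delta$-best response* to $\pi$ if $J_\theta(\pi,\gamma;r_B)\ge H_\theta(\pi;r_B)-\delta$. With $\gamma$ ranging over these responses, define

$$V^+_{\theta,\delta}=\sup_\pi\sup_\gamma J_\theta(\pi,\gamma;r_A),\qquad V^-_{\theta,\delta}=\sup_\pi\inf_\gamma J_\theta(\pi,\gamma;r_A).$$

Thus $V^+_{\theta,0}$ is the value of a strong Stackelberg equilibrium (SSE), and $V^-_{\theta,0}$ is the weak Stackelberg value.

For the zero-sum games of Shapley [2], Bewley and Kohlberg [3] proved that discounted and finite-horizon values have a common limit. Mertens and Neyman [4] found policies that nearly guarantee this limit over all long horizons, which gives convergence for all evaluations [5]. Convergence can fail with compact action sets [6] or hidden states [7]. In finite general-sum games, Renault and Ziliotto [8] showed that the set of Nash equilibrium payoffs can diverge, robustly to changes of the payoffs.

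Work on commitment in SG has mostly fixed the discount factor or the horizon. Hardness results appear in [9], the suboptimality of stationary policies in [10], and algorithms in [12], [13]. Long-run commitment has been studied in repeated games [14] and in deterministic turn-based games [15]. We know of no published convergence theorem for the Stackelberg values above with general transitions and general-sum rewards.

Our starting point is the paper of Bucarey, Ordóñez, Della Vecchia and Jean-Marie [1]. They focus on feedback policies, solve games with myopic follower strategies, and propose studying cyclic policies that form an SSE. In [11] they show that a stationary SSE need not exist. Cycles also arise when stage games are solved recursively [16], [17]. Here, as in [9], [10], the leader optimizes over whole policies. We obtain three results.

- **Cyclic policies (Theorem II.2).** Under uniform ergodicity and for almost every $r_B$, cyclic policies form approximate SSE among feedback policies, with an error that vanishes as both players become patient.
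- **Limit value (Theorem II.3, the main result).** With history-dependent policies and a common evaluation, the strong and weak values have a common limit for every $Q$, almost every $r_B$ and every $r_A$. For every game, each of them has a limit if a tolerance $\delta>0$ is sent to zero after $|\theta|$.
- **Divergence (Theorem II.7).** With feedback policies, the discounted values diverge on an open set of games with a given transition support.

For stationary commitments and a common discount factor, the values are bounded semialgebraic functions of $\beta$, so they converge as in [3]. Among the three classes of policies, robust divergence therefore occurs only in the intermediate one.

We use several known ideas. Perturbing the follower's objective by the leader's is Molodtsov's method in bilevel optimization (see [19]). Generic equality of strong and weak values in bimatrix games is due to von Stengel and Zamir [18]. Replacing randomization by time sharing is standard in constrained control [20]. Geometrically spaced probabilities also drive the oscillations in [7].

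## II. Algorithms and main results

### A. Secant values

We estimate Stackelberg values by differences of optimal values of the follower. Let $J$ be linear in the reward, and let $u>0$. Suppose that a function $h$ satisfies $J(r_B\pm ur_A)\le h(r_B\pm ur_A)$ and $J(r_B)\ge h(r_B)-\delta$. Subtracting gives

$$\frac{h(r_B)-h(r_B-ur_A)-\delta}{u}\le J(r_A)\le\frac{h(r_B+ur_A)-h(r_B)+\delta}{u}.\tag{1}$$

Let $\Delta(r,r')$ be a pointwise limit of functions of the form $\sup_i[h_i(r)-h_i(r')]$, where each $h_i$ is convex and 1-Lipschitz in the supremum norm. For $u<u'$ define

$$D(u,u')=\frac{\Delta(r_B+u'r_A,\;r_B+ur_A)}{u'-u},\qquad \underline V=\sup_{u>0}D(-u,0),\qquad \overline V=\inf_{u>0}D(0,u).\tag{2}$$

**Lemma II.1.** *The function $D$ is nondecreasing in both arguments, and $\underline V\le\overline V$. Moreover:*

a) *Outside a Lebesgue-null and meagre set of $r_B$, we have $\underline V=\overline V$ for every $r_A$.*

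b) *For each $r_A$ and almost every $r_B$, we have $D(0,u)-D(-u,0)=O(u)$ as $u\downarrow0$.*

*Proof.* Secant slopes of a convex function are nondecreasing in both endpoints. This property survives suprema and limits, which proves the first sentence.

Fix $r_A\ne0$, and write $\underline V(u),\overline V(u)$ for the numbers attached to the follower reward $r_B+ur_A$. If $u<u'$, then

$$\overline V(u)\le D(u,u')\le\underline V(u').$$

The intervals $(\underline V(u),\overline V(u))$ are therefore disjoint, and only countably many are nonempty.

As a function of $r_B$, the difference $\overline V-\underline V$ is upper semicontinuous. Hence each set $\{\overline V-\underline V\ge1/k\}$ is closed and meets every line parallel to $r_A$ in a countable set. It is null by Fubini's theorem, and so nowhere dense. Take the union over $k$ and over a countable dense set of $r_A$. Since $\underline V$ and $\overline V$ are 1-Lipschitz in $r_A$, this proves a).

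For b), note that $D(0,u)-D(-u,0)\le\overline V(u)-\overline V(-u)$. A monotone function is differentiable almost everywhere, and Fubini's theorem applies again. ∎

In Sections II-B and II-C we rescale so that $|r_A|,|r_B|\le1$.

### B. Ergodic case and cyclic policies

Call $Q$ *uniformly ergodic* if there are $k\ge1$, $\kappa>0$ and a state $z$ such that $\mathbb P(s_k=z)\ge\kappa$ for all initial states and all policies. This holds when all transition probabilities are positive. In this subsection the players have their own discount factors $\beta_A,\beta_B$, and payoffs are normalized as above.

A *block* $x$ is a feedback policy of the leader for $n$ periods. Let $H(x;r)$ be the largest expected undiscounted sum of $r$ that the follower can collect against $x$, starting from $z$.

> **Algorithm 1** Cyclic commitment
>
> **Require:** a period $n\ge2$.
> 1. Set $u=n^{-1/2}$.
> 2. Find a block $x$ of length $n$ maximizing $H(x;r_B)-H(x;r_B-ur_A)$.
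> 3. **Return** the cyclic policy $\pi_n=(x,x,\dots)$.

Step 2 maximizes a continuous function on a compact set. We make no claim about its running time.

**Theorem II.2.** *Let $Q$ be uniformly ergodic. For $r_B$ outside a null and meagre set, and for every $r_A$, there are a number $V^{\rm fb}$ and a sequence $\varepsilon_n\to0$ with the following properties. For all $\beta_A,\beta_B\in[1-n^{-2},1)$ and all initial states:*

a) *no feedback policy earns more than $V^{\rm fb}+\varepsilon_n$ against any best response;*

b) *$\pi_n$ earns at least $V^{\rm fb}-\varepsilon_n$ against every best response.*

*For each $r_A$ and almost every $r_B$, one can take $\varepsilon_n=O(n^{-1/2})$.*

*Proof.* Fix a feedback policy and a reward bounded by 2. Let $v_t$ be the follower's unnormalized optimal value vector at time $t$, in either a discounted or a finite-horizon problem. Its span (maximum minus minimum) satisfies

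$$\operatorname{sp}(v_t)\le4k+(1-\kappa)\operatorname{sp}(v_{t+k}).$$

Hence $\operatorname{sp}(v_t)\le C:=4k/\kappa$. For concatenated blocks this gives $|H(xx';r)-H(x;r)-H(x';r)|\le C$.

Let $\Delta_n(r,r')$ be the maximum of $H(x;r)-H(x;r')$ over blocks of length $n$. Then $|\Delta_{n+n'}-\Delta_n-\Delta_{n'}|\le2C$. By Fekete's lemma, $\Delta=\lim\Delta_n/n$ exists and $|\Delta_n-n\Delta|\le2C$. By homogeneity the limit exists for all rewards. Apply Lemma II.1 to $\Delta$ and, outside its exceptional set, put $V^{\rm fb}=\underline V=\overline V$.

Take a feedback policy and a best response. Consider $n$ consecutive periods in which the leader plays a block $x$, and condition on a preceding history of positive probability. Let $J(r)$ be the expected undiscounted sum of $r$ over these periods.

The response is optimal after this history. Discounting within the block changes a sum of $r_B$ by at most $1/2$, and continuation values have span at most $C$. Allowing another $C$ for the starting state, we get

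$$J(r_B)\ge H(x;r_B)-2C-1,\qquad J(r_B\pm ur_A)\le H(x;r_B\pm ur_A)+C.$$

Use (1) with $h=H(x;\cdot)+C$ and $\delta=3C+1$. For every block it gives

$$\frac{J(r_A)}n\le D(0,u)+\frac{5C+1}{nu},$$

and for the block of Algorithm 1 it gives

$$\frac{J(r_A)}n\ge D(-u,0)-\frac{5C+1}{nu}.$$

Divide time into consecutive blocks. Replacing the leader's weights by their mean in each block changes her payoff by at most $n(1-\beta_A)\le1/n$. So a) and b) hold with

$$\varepsilon_n=D(0,u)-D(-u,0)+(5C+2)n^{-1/2}.$$

Lemma II.1 gives both assertions about $\varepsilon_n$. ∎

### C. General case: history-dependent policies

Without ergodicity, one action can affect the whole future, and blocks cannot be treated separately. The limit still exists generically if the leader can react to the history.

**Theorem II.3.** *Let $\mathcal G$ be any SG. Let the leader use history-dependent policies, and let both players use the same evaluation $\theta$. For each initial state there are numbers $\underline V\le\overline V$ such that:*

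a) $\displaystyle\lim_{\delta\downarrow0}\limsup_{|\theta|\to0}\big(|V^+_{\theta,\delta}-\overline V|+|V^-_{\theta,\delta}-\underline V|\big)=0$.

b) *If $\underline V=\overline V$, then the exact values $V^+_{\theta,0}$ and $V^-_{\theta,0}$ converge to this number as $|\theta|\to0$.*

c) *For each $Q$ there is a null and meagre set of $r_B$ outside which $\underline V=\overline V$ for every $r_A$ and every initial state.*

The theorem rests on the following result.

**Proposition II.4.** *For every $Q$, every initial state and all rewards $r^1,r^2$, the quantity*

$$\Delta_\theta(r^1,r^2)=\sup_\pi\,[H_\theta(\pi;r^1)-H_\theta(\pi;r^2)],$$

*with the supremum over history-dependent policies, converges as $|\theta|\to0$.*

*Proof of Theorem II.3.* Define $D,\underline V,\overline V$ by (2) from $\Delta=\lim\Delta_\theta$, and define $D_\theta$ from $\Delta_\theta$ in the same way. Part c) is Lemma II.1. By (1),

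$$D_\theta(-u,0)-\delta/u\le V^-_{\theta,\delta}\le V^+_{\theta,\delta}\le D_\theta(0,u)+\delta/u.$$

Taking $\delta=0$, then $|\theta|\to0$, then $u\downarrow0$ proves b). Taking $u=\sqrt\delta$ gives one side of each limit in a).

For the other side, take $u=\delta/2$. A policy of the follower that is optimal for $r_B+ur_A$ is a $\delta$-best response. It gives the leader at least $[H_\theta(\pi;r_B+ur_A)-H_\theta(\pi;r_B)]/u$. Thus $V^+_{\theta,\delta}\ge D_\theta(0,u)$. A policy optimal for $r_B-ur_A$ shows in the same way that $V^-_{\theta,\delta}\le D_\theta(-u,0)$. ∎

To prove the proposition, we first reduce the follower's deviations to the choice of a stopping time. We then show that any commitment for a fine evaluation can be slowed down to fit every much finer one, with little gain for a deviator.

Assume $|r^1|,|r^2|\le1$, and put $r^0\equiv1$. We use summation by parts in the following form. If $(\omega_k)$ is nonnegative, nonincreasing and summable, and $(c_k)$ is bounded, then

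$$\sum_{k<n}c_k\le\zeta n+M\ \text{ for all }n\quad\Longrightarrow\quad\sum_k\omega_kc_k\le\zeta\sum_k\omega_k+M\omega_0.\tag{3}$$

Consider the zero-sum game in which the follower maximizes $r^2$ and the leader minimizes it. The theorem of Mertens and Neyman [4] provides $m:\mathcal S\to[-1,1]$ with this property. For each $\varepsilon>0$ there are a constant $M$ and one policy per player such that, from any state $s$, against any opposing policy and for all $n$:

- the follower's policy keeps the expected sum of the first $n$ rewards at least $n(m(s)-\varepsilon)-M$;
- the leader's policy keeps it at most $n(m(s)+\varepsilon)+M$.

A *move* is a triple $x=(s,f,b)$, where $f$ is a mixed action of the leader at $s$ and $b\in\mathcal B_s$. Moves form a compact set $X$. Define $r^i(x)$ and $Q(\cdot|x)$ by averaging over $f$. The *deviation value* of a move is the continuous function

$$d(s,f,b)=\max_{b'\in\mathcal B_s}\sum_zQ(z|s,f,b')\,m(z).$$

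A *plan* $p$ chooses a move $x_t$ at the current state as a deterministic function of $(s_0,a_0,\dots,a_{t-1},s_t)$. Let $\mathcal F_t$ be generated by these variables. Put

$$R_t=\sum_{k<t}\theta_kr^2(x_k),\qquad Z_t=R_t+\Theta_t\,d(x_t),\qquad Z_\infty=R_\infty,$$

$$K_\theta(p)=\mathbb E\sum_t\theta_tr^1(x_t)-\sup_\nu\mathbb EZ_\nu,\qquad K_\theta=\sup_pK_\theta(p).$$

Here $\nu$ ranges over stopping times, possibly infinite.

**Lemma II.5.** *$\Delta_\theta(r^1,r^2)-K_\theta\to0$ as $|\theta|\to0$.*

*Proof.* Fix $\varepsilon$ and $M$ as above, and put $e=\varepsilon+(M+2)|\theta|$.

Given $\pi$, choose a pure $\gamma$ optimal for $r^1$. Together they define a plan $p$. For any $\nu$, the follower can use $\gamma$ before $\nu$, then an action attaining $d(x_\nu)$, and then his Mertens–Neyman policy. By (3), this earns at least $\mathbb EZ_\nu-e$ under $r^2$. Hence $H_\theta(\pi;r^1)-H_\theta(\pi;r^2)\le K_\theta(p)+e$.

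Conversely, given $p$, let $\pi$ follow $p$ while the follower plays the prescribed actions. After his first departure, let it switch to the leader's Mertens–Neyman policy. Obedience shows that $H_\theta(\pi;r^1)\ge\mathbb E\sum_t\theta_tr^1(x_t)$. For a pure policy of the follower, the first departure is a stopping time $\nu$ of the plan. By (3), his payoff under $r^2$ is at most $\mathbb EZ_\nu+e$. Hence $\Delta_\theta\ge K_\theta(p)-e$. ∎

The next lemma shows that nearly invariant behaviour can be imitated for an unlimited time.

**Lemma II.6.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $c\in\mathbb R$, and let $\rho$ be a probability measure on $X$, with state marginal $\mu$, such that*

$$\rho(d>c)\le\eta,\qquad\Big\|\mu-\int Q(\cdot|x)\,\rho(dx)\Big\|_1\le\eta.$$

*Then there are a set $S'\subseteq\mathcal S$ and, for each $s\in S'$, numbers $y^i(s)$ and a plan starting at $s$, called a pause, such that:*

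(i) *the pause uses only moves with $d\le c+\varepsilon$;*

(ii) *almost surely, it visits $s$ with positive limiting frequency and its time average of $r^i$ tends to $y^i(s)$, for $i=0,1,2$;*

(iii) *$\big|\sum_{s\in S'}\mu(s)y^i(s)-\int r^i\,d\rho\big|\le\varepsilon$ for $i=0,1,2$.*

*Proof.* Suppose first that the hypotheses hold with $\eta=0$. We prove the conclusion with $\varepsilon=0$, taking $S'$ to be the support of $\mu$.

By Carathéodory's theorem, the conditional law of $\rho$ at each $s\in S'$ can be replaced by a finitely supported law on the moves at $s$ with $d\le c$, with the same averages of $Q,r^1,r^2$. The averaged transition matrix $P$ preserves $\mu$. So $S'$ is a union of closed irreducible classes of $P$.

At successive visits to each state, use its finitely many moves in a deterministic order having the prescribed limiting frequencies. Play stays in its initial class. By the strong law for bounded martingale differences, almost surely

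$$\frac1n\sum_{t<n}\big(\mathbf 1\{s_{t+1}=z\}-Q(z|x_t)\big)\to0\quad\text{for every }z.$$

Every limit point of the empirical state frequencies is therefore $P$-invariant, and so equals $\mu$ conditioned on that class. This proves (i) and (ii), with $y^i(s)$ the $\rho$-average of $r^i$ on the class of $s$. Summing over classes gives (iii).

Now suppose that the lemma fails for some $\varepsilon$, along pairs $(c_n,\rho_n)$ with $\eta_n\to0$. As $|d|\le1$, we may assume $c_n\in[-1,1]$. Pass to a subsequence with $c_n\to c$ and $\rho_n\to\rho$ weakly. The limit satisfies the hypotheses with $\eta=0$. Its set $S'$ and its pauses satisfy (i)–(iii) for $(c_n,\rho_n)$ when $n$ is large, a contradiction. ∎

*Proof of Proposition II.4.* Fix $\varepsilon\in(0,1)$, take $\eta$ from Lemma II.6, and fix an integer $N\ge2/\eta$. We show that, if $|\theta|$ is small enough, then every plan $p$ satisfies

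$$\liminf_{|\theta'|\to0}K_{\theta'}\ge K_\theta(p)-14\varepsilon.\tag{4}$$

This gives $\liminf K_\theta\ge\limsup K_\theta$, and Lemma II.5 then finishes the proof.

Assume $N|\theta|\le\varepsilon/4$. Let $L$ be the first multiple of $N$ with $\Theta_L\le\varepsilon$, and note that $\Theta_L>0$. Divide $[0,L)$ into intervals of $N$ periods. We write $T$ for the start of the interval containing $t$.

*Step 1: the value of deviating rarely moves.* Let

$$W_t=\operatorname*{ess\,sup}_{\nu\ge t}\mathbb E[Z_\nu\mid\mathcal F_t]$$

be the Snell envelope of $Z$. It is a supermartingale with values in $[-1,1]$. It satisfies $W_t\ge Z_t$ and $W_0=\sup_\nu\mathbb EZ_\nu$. Since $Y=1-W$ is a nonnegative submartingale,

$$\mathbb E(W_t-W_T)^2\le\mathbb EY_t^2-\mathbb EY_T^2\le\mathbb EY_{T+N}^2-\mathbb EY_T^2.$$

Summing, and using $Y\le2$ and Chebyshev's inequality, we obtain

$$\sum_{t<L}\mathbb P\big(|W_t-W_T|>\varepsilon/2\big)\le16N/\varepsilon^2.\tag{5}$$

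The right side depends on neither $\theta$ nor $p$.

*Step 2: choosing pauses.* Define $c_T$ by $R_T+\Theta_Tc_T=W_T+\varepsilon$. For every move $x$, the numbers $R_T+\Theta_Td(x)$ and $R_t+\Theta_td(x)$ differ by at most $2N|\theta|\le\varepsilon/2$. Hence $d(x_t)>c_T$ implies $W_t\ge Z_t>W_T+\varepsilon/2$.

Let $\rho_T$ be the average, over the interval, of the conditional laws of $x_t$ given $\mathcal F_T$. By telescoping, it satisfies the second hypothesis of Lemma II.6 with error at most $2/N$. Call the interval *good* if $\rho_T(d>c_T)\le\eta$. By (5) and Markov's inequality, the expected number of intervals that are not good is at most $16/(\eta\varepsilon^2)$.

In each good interval, apply Lemma II.6 to $(c_T,\rho_T)$. Call $t$ *active* if its interval is good, $s_t\in S'$, and $|W_t-W_T|\le\varepsilon/2$. This event belongs to $\mathcal F_t$. If $t$ is active, then by (i) every move $x$ of the pause from $s_t$ satisfies

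$$R_t+\Theta_td(x)\le W_T+2\varepsilon+\varepsilon/2\le W_t+3\varepsilon.\tag{6}$$

Put $y_t^i=y^i(s_t)$ at active times and $y_t^i=0$ otherwise. Define

$$E_i=\max_{t\le L}\Big|\sum_{k<t}\theta_k\big(y_k^i-r^i(x_k)\big)\Big|,\qquad i=0,1,2.$$

We claim that, for $|\theta|$ small enough independently of $p$,$$\mathbb E[E_i]\le2\varepsilon.\tag{7}$$

Replacing the weights by their means in each interval costs at most $2N|\theta|$. Discarding a final incomplete interval costs at most the same. By (5), dropping the last condition in the definition of an active time costs at most $16N|\theta|/\varepsilon^2$ in expectation.

What remains is a sum with one term per interval. For an interval of total weight $w\le N|\theta|$, this term is bounded by $2w$. Its conditional mean given $\mathcal F_T$ has absolute value at most $\varepsilon w$ if the interval is good, by (iii), and at most $w$ otherwise. The conditional means thus contribute at most $\varepsilon+16N|\theta|/(\eta\varepsilon^2)$ in expectation. By Doob's $L^2$ inequality, the centred terms contribute at most $4\sqrt{N|\theta|}$. This proves (7).

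*Step 3: slowing down.* Fix $\theta$ and $p$. For an evaluation $\theta'$, define a plan $p'$ by Algorithm 2. Primes refer to $p'$ and $\theta'$.

> **Algorithm 2** Slowed plan
>
> **For** $t=0,\dots,L-1$:
> 1. If $t$ is active, run the pause from $s_t$. End it at the first return to $s_t$ at which it has used $\theta'$-weight at least $\theta_t$.
> 2. Play the move $x_t$ of $p$. Only outcomes of these moves enter the history used by $p$.
>
> Afterwards play arbitrarily.

Only finitely many histories of $p$ precede $L$. For each active one, sample an infinite trajectory of its pause in advance, independently of the trajectory of $p$. This couples the plans $p'$ for all $\theta'$. From now on, $o(1)$ denotes bounded quantities that tend to zero almost surely as $|\theta'|\to0$.

By (ii) and (3), the weighted sum of $r^i$ over any initial segment of a pause equals $y^i_t$ times the weight of that segment, up to $o(1)$. This is uniform in the segment and in the starting period. The same estimate applies to visits to $s_t$. Their frequency is positive, so any stretch without such a visit has weight $o(1)$.

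Since $\Theta_L>0$, it follows that, almost surely, all pauses end once $|\theta'|$ is small enough, and pause $t$ has weight $\theta_t+o(1)$. The $L$ moves of $p$ have total weight $o(1)$.

Let $n_t\le\infty$ be the period in which $p'$ plays $x_t$, with $n_{-1}=-1$. For $t<L$ and $n_{t-1}<n\le n_t$, we have

$$|R'_n-R_t|\le E_2+|\theta|+o(1),\qquad|\Theta'_n-\Theta_t|\le E_0+|\theta|+o(1).$$

Use (6) if $n<n_t$, and $Z_t\le W_t$ if $n=n_t$. Uniformly in $n$, this gives

$$Z'_n\le W_t+4\varepsilon+E_0+E_2+o(1).\tag{8}$$

The same bound holds with $t=L$ for $n>n_{L-1}$, including $n=\infty$. Indeed, in that case $Z'_n\le R_L+\Theta_L+E_0+E_2+o(1)$, and $R_L+\Theta_L\le Z_L+2\varepsilon\le W_L+2\varepsilon$.

*Step 4: comparing the plans.* Let $\nu$ be a stopping time for $p'$. Let $t(\nu)$ be the first $t<L$ with $\nu\le n_t$, or $L$ if there is none. Enlarge each $\mathcal F_t$ by all the presampled pauses. Then $t(\nu)$ is a stopping time, and $W$ remains a supermartingale by independence. Optional stopping, (7), (8) and bounded convergence give

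$$\sup_\nu\mathbb EZ'_\nu\le W_0+8\varepsilon+o(1).$$

The total $r^1$-payoffs of $p$ and $p'$ differ by at most $E_1+E_0+2\Theta_L+o(1)$, whose expectation is at most $6\varepsilon+o(1)$. Hence $K_{\theta'}(p')\ge K_\theta(p)-14\varepsilon-o(1)$. This is (4). ∎

### D. General case: feedback policies

Let $V^{{\rm fb},+}_\beta$ and $V^{{\rm fb},-}_\beta$ be the exact strong and weak values when the leader must use a feedback policy and both players discount by $\beta$.

**Theorem II.7.** *There are a ten-state SG with rational data and an initial state such that*

$$\liminf_{\beta\to1}V^{{\rm fb},+}_\beta<0.6,\qquad\limsup_{\beta\to1}V^{{\rm fb},-}_\beta>0.7.$$

*Both inequalities persist under all sufficiently small changes of the rewards and of the positive transition probabilities.*

In the game, the follower works in return for lottery tickets. The leader wants each ticket to be just worth the work, but the available odds are powers of a small number $q$. She can match these odds to some discount factors and not to others.

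*Proof.* Set $\varepsilon=1/20$, $\alpha=10^{-5}$ and $\delta=\alpha/100$, and fix any $q\in(0,1/5000)$. The initial state is **start**. The transitions are given below, with the leader's actions in italics.

| State | Actions | Next state |
|---|---|---|
| **start** | accept | **idle** or $\star$, with probability $1/2$ each |
| | enter; observe | **idle**; **watch** |
| **watch** | wait; join | **watch**; **job** |
| **idle** | apply and *admit* | **draw** |
| | rest or *reject* | **idle** |
| **draw** | hold | **draw** with probability $q$, otherwise **job** |
| | claim | **desk** |
| **job** | work and *keep*; work and *release* | **job**; **idle** |
| | quit and *keep* | **desk** or $\oplus$, with probability $1/2$ each |
| | quit and *release* | $\odot$ |
| **desk** | *pay*; *refuse* | $\oplus$; $\ominus$ |

The states $\star,\oplus,\ominus,\odot$ are absorbing. The rewards $(r_A,r_B)$ are $(1,-1)$ in **job**, $(1,\alpha)$ in $\star$, $(0,1)$ in $\oplus$, $(0,-1)$ in $\ominus$, and zero elsewhere.

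Call the discounted weight of the periods spent in **job** the *work*. Call the follower's payoff in $\oplus$ and $\ominus$ his *prize*. An *attempt* begins whenever play passes from **idle** to **draw**.

Let $\varphi$ be the probability of accepting. Let $g$ and $w$ be the follower's expected payoff and work, conditional on accepting and reaching **idle**. Let $g'$ and $w'$ be the same quantities conditional on not accepting. On both branches his payoff is prize minus work, so $g\le1-2w$ and $g'\le1-2w'$. The players' payoffs are

$$J_A=\frac\varphi2(\beta+w)+(1-\varphi)w',\qquad J_B=\frac\varphi2(\alpha\beta+g)+(1-\varphi)g'.\tag{9}$$

Write $\lambda=1-\beta$. We estimate $J_A$ for all $\delta$-best responses along two sequences of discount factors, indexed by $n\to\infty$.

*Step 1: favourable discount factors.* Take $\lambda=q^n/((1+\alpha)n)$. Modulo $n+2$, let the leader admit and pay exactly at times $t\equiv1$, and release exactly at times $t\equiv0$. Attempts then begin at times $t\equiv2$. A claim has a positive prize only after at least $n$ successful holds. The expected prize of a quit is at most $\lambda$.

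On either branch, let $\Lambda$ be the expected sum of $\beta^t$ over the starting times of attempts. The expected prize is at most $q^n\Lambda+\lambda$.

Sample the outcomes of the holds of each attempt in advance. Left to run, an attempt produces on average $\sum_{i=1}^n(1-q^i)\ge n-1$ periods of work in the next $n$ periods. At most one attempt is cut short by a claim or a quit. So the expected work is at least $\lambda\beta^n(n-1)\Lambda-n\lambda$.

It follows that $g\le\alpha w+o(1)$ and $g'\le\alpha w'+o(1)$. Combining these with $g\le1-2w$ and $g'\le1-2w'$ gives

$$g,g'\le\hat g+o(1),\qquad\hat g:=\frac\alpha{2+\alpha}<\frac\alpha2.$$

Suppose that the follower always applies, never quits, and claims after $n$ successful holds. His net gain in a cycle is at least $(\alpha-o(1))n\lambda$. The discounted probability of continuing to the next cycle is

$$\beta^{n+2}(1-q^n)=1-(2+\alpha+o(1))n\lambda.$$

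This policy thus achieves $g\ge\hat g-o(1)$.

By (9), every $\delta$-best response therefore has $\varphi g\ge\hat g-2\delta-o(1)$. For large $n$, the two upper bounds on $g$ give $\varphi\ge0.959$ and $\varphi w\ge0.479$. Hence $J_A\ge0.71$.

*Step 2: unfavourable discount factors.* Take $\lambda=\varepsilon q^n/(2n)$, with $n$ large enough that $\lambda\le\alpha$. Fix any feedback policy and any $\delta$-best response. On either branch the follower can secure zero by resting or waiting. So $\varphi g/2\ge-\delta$ and $(1-\varphi)g'\ge-\delta$. By (9) and $w'\le(1-g')/2$,

$$J_A\le\tfrac12+\tfrac12\varphi w+\tfrac12\delta.\tag{10}$$

Let $v_t(s)$ be his optimal payoff from state $s$ at time $t$, discounted to time zero. It is independent of the history because the leader uses a feedback policy. Put

$$U=\max\Big\{v_1(\textbf{idle}),\ \sup_{t\ge2}v_t(\textbf{job})\Big\}.$$

By entering or observing he can approach $U$, whereas accepting yields at most $(\alpha+U)/2$. If $U>2\alpha$, then $\varphi\le2\delta/\alpha=0.02$, and (10) gives $J_A\le0.58$.

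Assume now that $U\le2\alpha$. Let $y_t$ be the expected prize of a claim made at time $t$, and let $k_t$ be the probability of *keep* at that time. For $t\ge2$, the bound $v_t(\textbf{job})\le2\alpha$ shows that the expected prize of quitting satisfies

$$k_t(y_t+\beta^{t+1})/2\le2\alpha+\lambda\le3\alpha.$$

Call $t\ge2$ a *payday* if $y_t\ge\varepsilon$. On a payday $\beta^{t+1}\ge\varepsilon$, and therefore

$$k_t\le3\alpha/\varepsilon,\qquad t\le3/\lambda.\tag{11}$$

An attempt beginning at $t$ has *length* $\ell$ if the first payday from $t$ onward is $t+\ell$. Its length is infinite if there is none. It *succeeds* if it stays in **draw** until that payday, which has probability at most $q^\ell$. Call it *short* if $\ell\le n$, and *long* otherwise.

Play contains at most one claim or quit. The expected prize from **idle** is thus at most $\varepsilon$ plus the probability that some attempt succeeds. We bound this probability separately for long and short attempts.

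By (11), at most $3/(\lambda n)$ paydays are preceded by more than $n$ consecutive non-paydays. So some long attempt succeeds with probability at most

$$\frac3{\lambda n}\sum_{\ell>n}q^\ell\le\frac{12q}\varepsilon\le\varepsilon.$$

Let $p$ be the largest probability that some short attempt succeeds, over all policies of the follower from **idle** at time 1. This is a finite-horizon decision problem. Its value in **idle** is nonincreasing in time, because he can rest. Hence $p$ is attained by a policy that starts no long attempt, never quits, and claims exactly when an attempt succeeds. We bound the payoff of this policy.

- Its expected prize is at least $\varepsilon p$.
- Each attempt succeeds with probability at least $q^n$, so it makes at most $pq^{-n}$ attempts on average. Each involves at most $n$ periods of work up to and including its payday. This work totals at most $\lambda npq^{-n}=\varepsilon p/2$ in expectation.
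- Any other work at time $t$ requires that he was kept in **job** on the last payday before $t$. By (11), this has probability at most $3\alpha/\varepsilon$. Such work therefore totals at most $3\alpha/\varepsilon$ in expectation.

Thus $\varepsilon p/2-3\alpha/\varepsilon\le v_1(\textbf{idle})\le2\alpha$, which gives $p\le2480\alpha<\varepsilon$.

Every policy from **idle** consequently has expected prize at most $3\varepsilon$. So $w\le3\varepsilon-g$, and (10) yields $J_A\le\frac12+\frac32\varepsilon+\frac32\delta\le0.58$.

*Step 3: perturbations.* The estimates hold for every $q\in(0,1/5000)$. Change each reward, and the probabilities in the two fair lotteries, by at most $\delta/10$. Each of these lotteries is used at most once. So every payoff changes by at most $\delta/2$, for all policies and all $\beta$. Exact best responses in the new game are then $\delta$-best responses in the original game with the same $q$. Steps 1 and 2 give the two inequalities. Taking $q=10^{-4}$ gives rational data. ∎

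## III. Computed examples

Three small games, solved by hand, explain the form of the positive results.

**Cycles are needed in Theorem II.2.** Let the states and both action sets be $\{0,1\}$. The next state is $b$ with probability $1-\eta$, where $0<\eta\le1/4$. Let

$$r_A=\mathbf 1\{b\ne s\},\qquad r_B=a-\tfrac14\mathbf 1\{b\ne s\}.$$

Against a stationary policy, the follower chooses $b\neq s$ only in the state of lower value. Any two such choices are separated by a transition that misses $b$. So the leader earns at most $\eta+1-\beta_A$.

Now let her play $a=1$ exactly when $s\equiv t\pmod2$. The follower's unnormalized value in the paid state exceeds that in the other by at least $3/4$. For $\beta_B>2/3$, he therefore always aims at the next paid state. The leader earns at least $(1-\eta)\beta_A$.

**The exceptional set in Theorem II.3 cannot be removed.** Let the follower choose once between the reward streams $0,0,\dots$ and $-1,1,-1,1,\dots$. They give the leader 0 and 1 per period, respectively. Her strong value is 1 for even horizons and 0 for odd horizons.

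**Theorem II.3 does not extend to arbitrary pairs of evaluations.** Take one nonabsorbing state with rewards $(1,0)$. The follower may resign, which leads to absorbing rewards $(0,1/2)$. If he does not, the leader may retire him, which leads to absorbing rewards $(0,1)$.

Rewards sum to at most one, so with $\beta_A=\beta_B\to1$ the leader earns at most $1/2+o(1)$. If she promises retirement at a date $T$ with $\beta_B^T\to3/4$, he never resigns. She then earns $1-o(1)$ when $(1-\beta_A)/(1-\beta_B)\to\infty$. The gap survives small changes of the rewards.

## IV. Conclusions and future work

With history-dependent commitment and a common evaluation, the Bewley–Kohlberg theorem extends to the Stackelberg values of almost every finite general-sum SG, whatever its transition law. With feedback commitment it fails on an open set of games with a fixed transition support. Under uniform ergodicity, the question in [1] about cyclic policies has a positive asymptotic answer for almost every follower reward.

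We have not proved that exactly optimal cyclic policies exist, and Theorem II.3 gives no rate of convergence. We also leave open whether the exact history-dependent values converge for *every* game along discounted evaluations alone, since our example for the exceptional set uses finite horizons. A further question is the generic limit when $(1-\beta_A)/(1-\beta_B)$ is fixed at a value other than one.
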